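# Reinforcement Learning When Mistakes Surface Late: An Expected Planning Window Doubles The Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

The Effective Planning Window (EPW) condition of Malik, Pacchiano, Srinivasan and Li makes reinforcement learning sample efficient for very general policy classes. It requires a fatal mistake to end the game within $C$ steps, with certainty. We determine the price of relaxing this certainty. With $A$ actions, $k$ policy parameters and accuracy $\epsilon$, a sure window costs $kA^{C+1}/\epsilon$ trajectories, up to logarithms and polynomial factors in the horizon $H$. We prove that a window which holds in expectation costs $kA^{2C-1}/\epsilon$ in the same sense. The lower bound applies to every algorithm and every $A\ge2$. The matching algorithm looks ahead $2C-1$ steps and commits to its choice for a random time. If the window holds with probability $1/\kappa$, for an integer $\kappa\ge 2$, the exponent is exactly $\kappa C$. Finally, if delays are weighted by the probability of losing, the cost becomes $(H/\epsilon)^{\Theta(C\log A)}$ for $A\ge3$ and long horizons, so no polynomial of fixed degree suffices.

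## 1 Introduction

Reinforcement learning (RL) solves long video games using neural network policies, although the worst case cost of learning is exponential in the horizon. Malik et al. [1] proposed an explanation that needs no linear structure. In games such as Pong, a player who can no longer win will lose soon. Their EPW condition bounds this delay by $C$, and they show that $\widetilde O(H^3A^{2C+2}k/\epsilon^2)$ trajectories then suffice.

EPW constrains the longest possible delay. Consider a cornered player who is caught with probability $1/2$ at each step by a randomly moving enemy. This player loses after two steps on average. Yet the EPW parameter is of order $H$, and the guarantee of [1] is exponential in the horizon.

One might expect this to be a technicality. Perhaps $C$ can be replaced by the expected delay, and perhaps a mistake that surfaces only half of the time costs a constant factor in samples. This leads to our question:

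> **What does it cost to learn a game whose planning window holds only on average?**

Both guesses are wrong. Our contributions are as follows.

- We construct games with expected delay at most $C$ that require $A^{2C-1}/\mathrm{poly}(C)$ trajectories. A sure delay of $C$ has exponent $C+1$, and a memoryless delay of mean $C$ has exponent $C$. The construction combines the two kinds of delay so that their costs add.
- We give an algorithm attaining the exponent $2C-1$. It uses the same kind of optimization oracle as [1].
- We treat two further relaxations. A window that holds with probability $1/\kappa$ has exponent exactly $\kappa C$. A window weighted by risk forces the degree of the polynomial in $H/\epsilon$ to grow with $C$.

## 2 Related Work

**Planning Windows.** Malik et al. [1] note that a lower bound of order $A^C$ under EPW follows from Du et al. [2]. Laidlaw, Russell and Dragan [3] study a version of EPW for deterministic MDPs and introduce the effective horizon. Laidlaw et al. [4] extend the latter to stochastic MDPs, using a regression oracle for value functions and a gap parameter. We use only a policy class. We know of no earlier characterization for windows that hold in expectation or with a given probability.

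**Policy Search With Rich Observations.** Learning one level at a time is the idea behind policy search by dynamic programming [5]. Hiding latent states behind a large random set of observations is a standard device, which we take from [6, 7]. The closest work in technique is that of Li [8], building on Krishnamurthy, Li and Sekhari [7]. Li obtains the rate $\exp(\Theta(\sqrt H))$ for realizable policy learning with resets of bounded pushforward concentrability. That lower bound repeats a secret key and cancels its signal using decoy states at geometrically varying scales, and we use both ideas. In our setting there are no resets. The decoys must come from the learner's own mistakes, obey a lifetime constraint, and mask an attempt begun at any time.

**Receding Horizon Control.** Grüne et al. [9] analyze how the number of steps applied before replanning affects the stability of model predictive control. Averaging over replanning phases appears in online optimization [10]. Our algorithm adds a random commitment time, in this spirit, to the algorithm of [1]. The accounting behind it resembles Little's law for queues [11].

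## 3 Problem Formulation

### 3.1 Problem Statement

**Notation & Preliminaries.** We use the setting of [1]. An MDP has levels $0,\dots,H-1$, an initial state $s_{\rm init}$, and an action set $\mathcal A$ of size $A\ge2$. The learner knows a class $\{\pi(\theta):\theta\in\Theta\}$ with $\Theta\subseteq\mathbb R^k$. We write $\pi^a_s(\theta)$ for the probability of action $a$ at state $s$. The class is *Regular*: $\|\theta\|_2\le B$ on $\Theta$, and every $\pi^a_s$ is $\phi$-Lipschitz.

The MDP and the class form a *Generic Game*. This means that an episode is lost on reaching a set $\mathcal F$ of failure states, and won on reaching level $H-1$ outside $\mathcal F$. Moreover, some $\pi(\theta^\star)$ wins from $s_{\rm init}$ almost surely. A state outside $\mathcal F$ is *safe* if $\pi(\theta^\star)$ wins from it almost surely, and *unsafe* otherwise.

An unqualified "policy" may be randomized and history dependent. We write $\mathbb P^\pi_s$ for the law of the trajectory $s_0=s,s_1,\dots$ under $\pi$. Let $T$ be the time at which it reaches $\mathcal F$, with $T=\infty$ for a win. The *risk* of $s\notin\mathcal F$ is
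$$u(s)=\mathbb P_s^{\pi(\theta^\star)}(T<\infty).$$
We set $u(s_j)=0$ once the episode has been lost or won. Logarithms are natural unless a base is shown.

**Query Model.** The learner samples trajectories from $s_{\rm init}$, adaptively, and then outputs any policy. The output is *$\epsilon$-optimal* if it wins with probability at least $1-\epsilon$. An algorithm *solves* a family of games if, on each member, its output is $\epsilon$-optimal with probability at least $3/4$.

### 3.2 Planning Window Conditions

Throughout, $C\ge1$ and $\kappa\ge2$ are integers.

**Condition 1 (Sure, Mean And Quantile Windows).** A Generic Game has the named window if the corresponding statement holds for every unsafe $s$ and every policy $\pi$.

- (a) **Sure Window $C$.** $\mathbb P^\pi_s(T\le C)=1$.
- (b) **Mean Window $C$.** $\mathbb E^\pi_s[T]\le C$.
- (c) **Quantile Window $(C,\kappa)$.** $\mathbb P^\pi_s(T\le C)\ge1/\kappa$.

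When the class contains the uniform policy, as assumed in [1], part (a) is EPW extended to the last $C$ levels. It implies (b) and (c).

All three conditions exclude states with very small positive risk. The following condition admits such states, and counts each step in proportion to its risk.

**Condition 2 (Weighted Window).** A Generic Game has weighted window $C$ if, for every $s\notin\mathcal F$ and every policy $\pi$,
$$\mathbb E^\pi_s\sum_{j\ge0}u(s_j)\le C\,\mathbb P^\pi_s(T<\infty).$$

A mean window $C$ implies a weighted window $C$, by conditioning on the first unsafe state.

## 4 Main Results

We first give one algorithm for all four conditions, and then show that its lookahead is necessary.

Fix a lookahead $L$ and a nonempty set $\mathcal I\subseteq\{1,\dots,L\}$. A *schedule* is a random set $\Sigma=\{0=t_0<t_1<\cdots\}$ whose gaps are independent and uniform on $\mathcal I$. To *follow* $\Sigma$ is to play $\pi(\widehat\theta_{t_i})$ at times $t_i,\dots,t_{i+1}-1$. Let $\rho_t=\mathbb P(t\in\Sigma)$.

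> **Algorithm 1.** Inputs: $L$, $\mathcal I$, sample size $n$.
>
> For each $t=0,\dots,H-2$ with $\rho_t>0$:
>
> 1. Sample $n$ trajectories. For each, draw a fresh schedule conditioned on $t\in\Sigma$, follow it until time $t$, and then act uniformly at random. Let $T_i$ be the failure time of trajectory $i$.
> 2. Let $\widehat\theta_t$ minimize over $\Theta$ the loss
> $$\widehat\ell_t(\theta)=\frac1n\sum_{i:\ t<T_i\le t+L}\ \prod_{j=t}^{T_i-1}A\,\pi^{a_{i,j}}_{s_{i,j}}(\theta).$$
>
> Return the policy that draws a schedule and follows it.

For $L=C+1$ and $\mathcal I=\{1\}$, this is essentially the algorithm of [1]. With random delays, a policy can lower the loss by prolonging episodes that are already lost while endangering new ones. We therefore control the risk on average over several commitment lengths, using the following parameters.

| Window | $L$ | $\mathcal I$ |
|---|---|---|
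| Sure | $C+1$ | $\{1\}$ |
| Mean, $C\ge2$ | $2C-1$ | $\{1,\dots,C-1\}$ |
| Quantile | $\kappa C$ | $\{C,2C,\dots,(\kappa-1)C\}$ |
| Weighted, $C\ge2$ | $C-1+\lceil C\log(2H^3/\epsilon)\rceil$ | $\{1,\dots,C-1\}$ |

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$. Suppose a Generic Game has one of these windows. Run Algorithm 1 with the listed parameters and*
$$n=\left\lceil\frac{64H^3A^L}{\epsilon}\left(\log\frac{2H}\delta+k\log\Big(1+\frac{256H^3A^LL\phi B}{\epsilon}\Big)\right)\right\rceil .$$
*It uses at most $Hn$ trajectories, and its output is $\epsilon$-optimal with probability at least $1-\delta$.*

The proof is in Appendix A. The first row serves as a baseline. It is a variance-sensitive version of the bound in [1], and an ordinary combination lock of length $C+1$ matches its exponent.

We turn to lower bounds. In each family below, the games share a finite state space and one known policy class. The class contains the uniform policy and has $\phi=1$ and $B=A\sqrt k$. Our main result is the following.

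**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $A\ge2$, $C\ge2$, $k\ge2C-1$, $\epsilon\in(0,1/2]$ and $H\ge cC^3\log A$. Some family of Generic Games with mean window $C$ cannot be solved with fewer than*
$$\frac1{2\epsilon}\left\lfloor\frac k{2C-1}\right\rfloor\left(\frac{A^{2C-1}}{12(2C)^8}-1\right)$$
*trajectories. If $A\ge2C$, the factor $(2C)^8$ can be replaced by $11C$.*

Theorems 1 and 2 identify the exponent $2C-1$ for every $C\ge2$. With two actions and a suitable horizon polynomial in $C$, a sure window costs $2^C\mathrm{poly}(C)$ and a mean window costs $4^C$ up to polynomial factors.

In the hard game, the learner must type a secret code of length $2C-1$, and may abandon an attempt at any time. Wrong actions silently doom a small fraction of episodes. The learner would like to recognize a correct prefix from a drop in the failure rate. The game prevents this in two phases.

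During the first $C-1$ letters of a wrong attempt, doomed episodes fail at rate $1/C$. A correct attempt dooms no new episodes, so the game ends the previously doomed ones faster and the observed rate stays the same. The existing stock just suffices for this phase. During the next $C-1$ letters, no episode fails at all, which the mean constraint still permits.

The stock must come from somewhere, since the initial state is safe. The first phase leaves enough slack for the stock to grow by a factor $e^{1/C^2}$ per step. It can thus start at an undetectable size and eventually include every episode.

The same masking argument settles the quantile window.

**Theorem 3.** *Let $A\ge2$, $L=\kappa C$, $k\ge L$, $\epsilon\in(0,1/2]$ and $H\ge2L^3\log A+3$. Some family of Generic Games with quantile window $(C,\kappa)$ cannot be solved with fewer than*
$$\frac1{2\epsilon}\left\lfloor\frac kL\right\rfloor\left(\frac{A^{\kappa C}}{24L^3\log A}-1\right)$$
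*trajectories.*

So the detection probability enters the exponent, even for $C=1$. Our last result shows where bounds of the form $f(A,C)\,\mathrm{poly}(H,k,1/\epsilon)$ cease to exist.

**Theorem 4.** *Let $A\ge3$, $C\ge2$ and $\epsilon\in(0,1/4]$. Suppose that $L=\lfloor C\log_4(H/(12C\epsilon))\rfloor$ satisfies $2\le L\le H/2$. Some family of Generic Games with weighted window $C$ and $k=L$ cannot be solved with fewer than $\frac38(A-1)^{L-1}-1$ trajectories.*

For $H$ large compared with $C$, this bound is $(H/\epsilon)^{\Omega(C\log A)}$. Theorem 1 matches it up to the constant in the exponent. Theorems 2–4 are proved in Appendix B.

## 5 Discussion

The guarantee of [1] survives random delays, but the cost is governed by roughly twice the expected delay. Once arbitrarily small risks are allowed, the window also enters the degree of the polynomial in $H/\epsilon$.

Some gaps remain. We have not optimized the factor $H^4$ in Theorem 1. Theorem 2 needs a horizon of order $C^3\log A$, and we do not determine the exponent for shorter games. For a detection probability $p\le1/2$ whose reciprocal is not an integer, our results only place the exponent between $C\lfloor1/p\rfloor$ and $C\lceil1/p\rceil$.

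## A Upper Bound Proof

Set $\eta^2=\epsilon/(2H^3)$. Let $\ell_t(\theta)$ be the probability that $t<T\le t+L$ when we follow a schedule conditioned on $t\in\Sigma$ until time $t$, and play $\pi(\theta)$ thereafter. We state two lemmas, deduce the theorem, and then prove the lemmas.

**Lemma 1.** *In each row of the table, every $s\notin\mathcal F$ and every policy $\pi$ satisfy*
$$u(s)+\sum_{j\in\mathcal I}\mathbb E^\pi_su(s_j)\le(|\mathcal I|+1)\big(\mathbb P^\pi_s(T\le L)+\eta^2\big).$$

**Lemma 2.** *With probability at least $1-\delta$, every iteration satisfies $\sqrt{\ell_t(\widehat\theta_t)}\le\sqrt{\ell_t(\theta^\star)}+\eta$.*

### A.1 Proof Of Theorem 1

Fix training data satisfying Lemma 2, and run the output policy. For $\rho_t>0$, let $d_t=\mathbb E[u(s_t)\mid t\in\Sigma]$. Let $d_t'$ be the expected risk at the next point of $\Sigma$, under the same conditioning.

The definition of risk gives $\ell_t(\theta^\star)\le d_t$. Hence
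$$\ell_t(\widehat\theta_t)\le(\sqrt{d_t}+\eta)^2.\tag{1}$$
Given $t\in\Sigma$, the next gap is uniform on $\mathcal I$ and independent of the past. Apply Lemma 1 at $s_t$ and average, noting that episodes already lost contribute no risk. This gives $d_t+|\mathcal I|d'_t\le(|\mathcal I|+1)(\ell_t(\widehat\theta_t)+\eta^2)$. By (1),
$$d_t'-d_t\le\frac{|\mathcal I|+1}{|\mathcal I|}\big(2\eta\sqrt{d_t}+2\eta^2\big)\le4\eta\sqrt{d_t}+4\eta^2.$$

Let $\Phi_t$ be the expected risk at the first point of $\Sigma$ that is at least $t$. Then $\Phi_0=0$ and $\rho_td_t\le\Phi_t$. Passing from $t$ to $t+1$ moves this point only when $t\in\Sigma$, so
$$\Phi_{t+1}=\Phi_t+\rho_t(d'_t-d_t)\le\Phi_t+4\eta\sqrt{\Phi_t}+4\eta^2=(\sqrt{\Phi_t}+2\eta)^2.$$
Terms with $\rho_t=0$ are read as zero. It follows that $\sqrt{\rho_td_t}\le\sqrt{\Phi_t}\le2\eta t$.

Every failure occurs within $L$ steps of the last schedule point $t<T$, and $\pi(\widehat\theta_t)$ is played in between. Therefore
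$$\mathbb P(T<\infty)\le\sum_{t=0}^{H-2}\rho_t\ell_t(\widehat\theta_t)\le\eta^2\sum_{t=0}^{H-2}(2t+1)^2\le\tfrac43\eta^2H^3\le\epsilon.\qquad\blacksquare$$

### A.2 Proof Of Lemma 1

The risk $u$ is at most the indicator of being unsafe.

**Sure Window.** If $s_0$ or $s_1$ is unsafe, then $T\le C+1$. Each of the two terms on the left is thus at most $\mathbb P(T\le L)$.

**Mean Window.** Let $\sigma$ be the first time at which the state is unsafe. Let $N$ count the unsafe states among $s_0,\dots,s_{C-1}$. Then $N=0$ unless $\sigma<C$, and on that event
$$T-\sigma\ge N+C\cdot\mathbb 1\{T\ge2C\}.$$
The conditional expectation of $T-\sigma$, given the history up to $\sigma$, is at most $C$. Hence
$$\mathbb EN\le C\,\mathbb P(\sigma<C)-C\,\mathbb P(\sigma<C,\ T\ge2C)\le C\,\mathbb P(T\le2C-1).$$

**Quantile Window.** For each $i$ we have $\mathbb P(s_{iC}\text{ is unsafe})\le\kappa\,\mathbb P(iC<T\le(i+1)C)$. Sum over $i=0,\dots,\kappa-1$.

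**Weighted Window.** Put $e_j=\mathbb E^\pi_su(s_j)$ and $g_i=\sum_{j\le i}e_j-C\,\mathbb P^\pi_s(T\le L)$. For $i\le L$, consider playing $\pi$ for $i$ steps and then $\pi(\theta^\star)$. This policy fails with probability $\mathbb P^\pi_s(T\le i)+e_i$, so Condition 2 gives $g_i\le Ce_i$. In particular $g_L\le C$. Since $e_i=g_i-g_{i-1}$, we also have $g_{i-1}\le(1-1/C)g_i$. Thus
$$g_{C-1}\le C(1-1/C)^{L-C+1}\le C\eta^2.\qquad\blacksquare$$

### A.3 Proof Of Lemma 2

Condition on the earlier iterations. By importance sampling, $\widehat\ell_t(\theta)$ is an average of $n$ independent variables in $[0,A^L]$ with mean $\ell_t(\theta)$. For $x>0$ put $y=A^Lx/n$. The multiplicative Chernoff bounds give, with probability at least $1-2e^{-x}$,
$$\ell_t-\sqrt{2y\ell_t}\le\widehat\ell_t\le\ell_t+\sqrt{2y\ell_t}+y$$
at any fixed $\theta$. This implies $|\sqrt{\widehat\ell_t}-\sqrt{\ell_t}|\le\sqrt{2y}$.

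Both losses are $A^LL\phi$-Lipschitz. Take a net in $\Theta$ of radius $\eta^2/(64A^LL\phi)$, with at most $Q=(1+128A^LL\phi B/\eta^2)^k$ points. Moving to the nearest net point changes each square root by at most $\eta/8$.

With $x=\log(2HQ/\delta)$, our choice of $n$ gives $\sqrt{2y}\le\eta/4$. So with probability at least $1-\delta/H$, we have $|\sqrt{\widehat\ell_t}-\sqrt{\ell_t}|\le\eta/2$ throughout $\Theta$. Apply this at $\widehat\theta_t$ and $\theta^\star$, and take a union bound over $t$. $\blacksquare$

## B Lower Bound Proofs

We call actions *letters* and action histories *words*. We first build games with a hidden component, and afterwards make them fully observed.

A *hidden game* has a finite depth and a finite set of types. One type is *safe* and the others are *doomed*. Play starts at the empty word with the safe type. Given the current word, type and letter, the game fails or moves to a random next type. Doomed types never become safe, and only the safe type can survive the last step. Surviving that step is a win. Each game comes with a *winning rule*, a map from words to letters under which the safe type surely stays safe.

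A hidden game has a window from Condition 1 if the corresponding bound holds from every doomed type at every word, even for policies that see the types.

A *blind* learner sees only its own letters and whether it has failed. A family $(G_b)_{b\in\mathcal B}$, with common depth and types, is *$K$-hard* if the following holds for uniform $b$ and every $n$. Any blind learner playing $n$ episodes of $G_b$ wins at least one with probability at most $3n/K$.

**Lemma 3 (Full Observation).** *Let $(G_b)$ be a $K$-hard family of depth at most $H-2$, indexed by words of length at most $L$. Let $k\ge L$ and $\epsilon\in(0,1/2]$. Then some family of Generic Games, with the same windows from Condition 1 and a policy class as described in Section 4, cannot be solved with fewer than $\frac1{2\epsilon}\lfloor k/L\rfloor(K/12-1)$ trajectories.*

The next lemma plants a winning rule without changing what a blind learner sees. Write $|\nu|$ for the sum of the entries of a vector.

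A *reference process* of length $h$ assigns the following to each word $v$ with $|v|\le h$:

- a safe mass $S(v)\ge0$;
- a nonnegative row vector $\nu(v)$ of masses on the doomed types;
- for nonempty $v$, a substochastic matrix $P_v$ on the doomed types.

Put $m(v)=S(v)+|\nu(v)|$. We require $m(\emptyset)=1$ and, for every letter $a$,
$$\nu(va)\ge\nu(v)P_{va},\qquad|\nu(va)|-|\nu(v)P_{va}|\le S(v)-S(va).\tag{2}$$
Thus newly doomed mass comes from safe mass. Both $S$ and $m$ are nonincreasing along words.

A *plant* consists of a set $W$ of nonempty words closed under extension, a rule $\pi$, and a function $S^\star$ on the words outside $W$. We require $S^\star(\emptyset)=S(\emptyset)$ and, on words outside $W$,
$$S\le S^\star\le m,\qquad S^\star(va)\le S^\star(v),\quad\text{with equality if }a=\pi(v).\tag{3}$$

**Lemma 4 (Masking).** *Take a reference process and plants $(W_b,\pi_b,S_b)_{b\in\mathcal B}$. Suppose that*

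1. *$|\nu(\emptyset)|\le1/K$;*
2. *$m(v)\le1/K$ whenever $|v|=h$;*
3. *each word lies in $W_b$ for at most a $1/K$ fraction of the indices $b$.*

*Then there is a $K$-hard family $(G_b)$ of depth $h+1$ with winning rules $\pi_b$. On arrival at a word $v$ with $|v|\le h$, doomed types move by a matrix that is entrywise at most $P_v$, and otherwise fail.*

**Lemma 5 (Blocks).** *A $K$-hard family over the alphabet $\mathcal A^r$ with mean window $C'$ yields a $K$-hard family over $\mathcal A$ with mean window $rC'+r-1$ and $r$ times the depth.*

These lemmas are proved in Appendices B.4–B.6.

### B.1 Proof Of Theorem 2

Let $L=2C-1$, and suppose first that $A\ge2C$.

**Codes And Attempts.** Split $\mathcal A$ into a set $\mathcal A_0$ of $\lfloor A/(2C)\rfloor$ *opening* letters and the remaining set $\mathcal A_1$. The codes are $\mathcal B=\mathcal A_0\times\mathcal A_1^{L-1}$. Their number satisfies
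$$K:=|\mathcal B|\ge\frac{A^L}{4C}\Big(1-\frac1{2C}\Big)^{2C-2}\ge\frac{A^L}{11C}.$$
The *attempt* $w(v)$ is the suffix of $v$ starting at its last opening letter, or all of $v$ if there is none. A word is *finished* if some prefix has an attempt of length $L$. An unfinished nonempty word is *early* if $|w(v)|\le C-1$, and *late* if $C\le|w(v)|\le2C-2$.

**Doomed Types.** There are two, *fresh* and *stale*. The matrix $P_v$ is as follows.

- If $v$ is early, fresh stays fresh with probability $1-1/C$ and otherwise fails. Stale fails.
- If $v$ is late, both types become stale.
- If $v$ is finished, both types fail.

Any game whose doomed transitions are dominated by these matrices has mean window $C$. To see this, use backward induction and consider the next word. If it is finished, the lifetime is $1$. If it is early, the expected lifetime is at most $1+(1-1/C)C=C$. If it is late, a surviving episode becomes stale and fails no later than the first word that is not late. At most $C-1$ consecutive words are late, so its lifetime is at most $C$.

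**The Reference Process.** Let $x_t=\min\{1,e^{t/C^2}/K\}$. We write $\nu=(X,Y)$ for the fresh and stale masses, and $Z=S+X$. All masses vanish at finished words. At unfinished words, set
$$X(v)=x_{|v|}Z(v),\qquad S(v)=Z(v)-X(v),$$
where $Z(\emptyset)=1$, $Y(\emptyset)=0$, and
$$\big(Z(va),Y(va)\big)=\begin{cases}\big(Z(v)-X(v)/C,\ 0\big)&va\text{ early},\\ \big(Z(v)-X(v),\ Y(v)+X(v)\big)&va\text{ late}.\end{cases}$$

We check (2). At an early step, $Z(va)\ge(1-1/C)Z(v)$, so $X(va)\ge(1-1/C)X(v)$. Also $S(va)+X(va)=S(v)+(1-1/C)X(v)$. At a late step, $\nu(v)P_{va}=(0,Y(va))$ and $S(va)+X(va)=S(v)$. So (2) holds in both cases, and it is immediate when $va$ is finished.

We will use two further facts: $m=Z$ at early words, and a late step leaves $m$ unchanged.

Take $h=\lceil C^2\log K\rceil+\lceil C\log K\rceil+C$. Hypothesis 1 of Lemma 4 holds because $x_0=1/K$. From time $\lceil C^2\log K\rceil$ on we have $X=Z$, so each step multiplies $Z$ by at most $1-1/C$. An unfinished word $v$ of length $h$ has $m(v)=Z(v')$ for an early prefix $v'$ of length greater than $h-C$. This gives hypothesis 2.

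**The Plants.** Let $W_b$ contain the finished words whose shortest finished prefix has attempt $b$. These sets are disjoint, which gives hypothesis 3.

Call an unfinished word *matching* if its attempt is a nonempty prefix of $b$. The rule $\pi_b$ plays the next letter of $b$ at a matching word, and plays $b_1$ elsewhere. The *anchor* of a matching word $v=v_0w(v)$ is $v_0$. Any other word is its own anchor. Let $S_b(v)$ be the value of $S$ at the anchor of $v$.

Appending a letter never moves the anchor backward. Appending $\pi_b(v)$ to an unfinished word either preserves the anchor or enters $W_b$. At finished words outside $W_b$, we have $S_b=0$. Since $S$ is nonincreasing, this proves all of (3) except $S_b\le m$ at matching words.

So let $v=v_0w(v)$ be matching. Put $v_i=v_0b_1\cdots b_i$ and $j=\min\{|w(v)|,C-1\}$. Since $Z$ is nonincreasing, $X(v_i)\le e^{i/C^2}X(v_0)$. Therefore
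$$m(v)=Z(v_j)=Z(v_0)-\frac1C\sum_{i=0}^{j-1}X(v_i)\ \ge\ Z(v_0)-\Big(1-\frac1C\Big)e^{1/C}X(v_0)\ \ge\ S(v_0)=S_b(v).$$

Lemma 4 now gives a $K$-hard family with mean window $C$ and depth $O(C^2\log K)=O(C^3\log A)$. Lemma 3 completes the case $A\ge2C$.

**Small Action Sets.** Suppose $A<2C$. Let $r\ge2$ be the least integer with $A^r\ge2C$, so that $A^{r-1}<2C$. Put $C'=\lfloor(C+1)/r\rfloor-1$. Then
$$rC'+r-1\le C,\qquad r(2C'-1)\ge2C-1-5(r-1).$$
If $C'\le1$, the second inequality gives $2C-1\le7(r-1)$. Then $A^{2C-1}\le(2C)^7$, and the claimed bound is vacuous.

Otherwise, use the construction above with alphabet $\mathcal A^r$ and window $C'$, and apply Lemma 5. The resulting family has mean window $C$, depth $O(C^3\log A)$, and codes of at most $2C-1$ letters. It is $K$-hard with
$$K\ge\frac{A^{r(2C'-1)}}{11C}\ge\frac{A^{2C-1}}{11C(2C)^5}\ge\frac{A^{2C-1}}{(2C)^8}.$$
Apply Lemma 3. $\blacksquare$

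### B.2 Proof Of Theorem 3

**The Reference Process.** The doomed types are ages $0,\dots,C-1$. One matrix $P$ is used at every word. It sends age $y<C-1$ to $y+1$. It sends age $C-1$ to age $0$ with probability $1-1/\kappa$, and otherwise to failure. Any game dominated by $P$ has quantile window $(C,\kappa)$.

The masses depend only on $t=|v|$. Let $\lambda=e^{1/L^2}$ and $\bar\nu_t(y)=x\lambda^{t-y}$, with $x$ chosen so that $|\bar\nu_0|=A^{-L}$. Then $\bar\nu_tP\le\bar\nu_{t+1}$, with equality at all nonzero ages. Start from $\nu_0=\bar\nu_0$ and $S_0=1-A^{-L}$. Obtain $\nu_{t+1}$ from $\nu_tP$ by adding mass
$$\beta_t=\min\{S_t,\ \bar\nu_{t+1}(0)-(\nu_tP)(0)\}$$
at age $0$, and set $S_{t+1}=S_t-\beta_t$. By induction, (2) holds and $\nu_t\le\bar\nu_t$, with equality while $S_t>0$.

Since $m_t\le1$, the safe mass is zero by time $\lceil L^3\log A\rceil$. After that, every $C$ steps multiply $m_t$ by $1-1/\kappa$. Hence $m_h\le A^{-L}$ for
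$$h=\lceil L^3\log A\rceil+C\lceil\kappa L\log A\rceil\le2L^3\log A.$$

**The Plants.** For $b\in\mathcal A^L$, let $\pi_b$ play $b$ periodically, as a function of time alone. Let $W_b$ contain the words having $L$ consecutive letters that agree with $\pi_b$. Each word lies in at most $h$ of these sets. For $v\notin W_b$, let $j\le L-1$ be the number of trailing letters that agree with $\pi_b$, and put $S_b(v)=S_{|v|-j}$.

Only the inequality $S_t\le m_{t+j}$ in (3) needs proof, and we may assume $S_t>0$. The last entry of $\bar\nu_i$ is its smallest, so
$$m_i-m_{i+1}=\nu_i(C-1)/\kappa\le|\bar\nu_i|/L.$$
Since $\nu_t=\bar\nu_t$, summing gives $m_t-m_{t+j}\le(1-1/L)e^{1/L}|\nu_t|\le|\nu_t|$. This is the required inequality.

Apply Lemma 4 with $K=A^L/h$, and then Lemma 3. $\blacksquare$

### B.3 Proof Of Theorem 4

This construction needs no hidden types. Use codes of length $L$ and attempts as in Appendix B.1, with a single opening letter. There are $K=(A-1)^{L-1}$ codes. Put $h=\lceil H/3\rceil$, $q_0=0$, and $q_j=(1-1/C)^{L-j}$ for $1\le j\le L$.

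The state is the word $v$ played so far. Let its attempt have length $j<L$.

- The opening letter fails with probability $q_j$. Otherwise it wins if $|v|\ge h$, and starts a new attempt if $|v|<h$.
- Any other letter extends the attempt. An attempt that reaches length $L$ wins if it equals $b$, and fails otherwise.

Play is decided within $h-1+L\le H-1$ steps, and we pad wins to level $H-1$. The policy class consists of the uniform policy and the rules $\pi_b$ of Appendix B.1, encoded as in Appendix B.4. The rule $\pi_b$ wins from the empty word.

**The Weighted Window.** The risk of a word is $0$ if its attempt is a prefix of $b$, and $q_j$ otherwise. Consider an attempt that departs from $b$ and is abandoned at length $j$, or completed at length $j=L$. The risk accumulated during it is at most $\sum_{i\le j}q_i\le Cq_j$. The action ending it fails with conditional probability $q_j$. Summing expectations over attempts proves Condition 2.

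**Hardness.** Given its randomness and the earlier episodes, the learner's behavior in an episode is a word planned in advance. Say that a plan *submits* a code if it would complete that code in the absence of random failures. Each plan submits at most one code.

A plan that does not submit $b$ either fails surely, or abandons attempts of total length at least $h$. We have $q_j\ge4^{-L/C}e^{j/C}\ge4^{-L/C}j/C$ for $j\ge1$. Such a plan therefore fails with probability at least
$$1-\exp\big(-4^{-L/C}h/C\big)\ge1-e^{-4\epsilon}>2\epsilon.$$
So an $\epsilon$-optimal policy submits $b$ with probability greater than $1/2$.

Draw $b$ uniformly. Consider the $n$ training plans of a successful algorithm, and one further plan drawn from its output. One of these submits $b$ with probability at least $3/8$. Until that happens, the interaction can be coupled with the game in which every completed attempt fails. That game does not depend on $b$, so $3/8\le(n+1)/K$. $\blacksquare$

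### B.4 Proof Of Lemma 3

**The Games.** Let $J=\lfloor k/L\rfloor$, $M=(\lceil JK/\epsilon\rceil+1)H$ and $N=8M^2$. A game is specified by indices $b^1,\dots,b^J\in\mathcal B$ and a bijection $\psi$ from $\{\text{types}\}\times\{1,\dots,N\}$ to a fixed set of tags.

With probability $1-2\epsilon$, the first transition enters a chain that surely wins. Otherwise it starts $G_{b^i}$ for a uniform $i\le J$. At word $v$ with type $y$, the state is $(i,v,\psi(y,z))$, where $z\in\{1,\dots,N\}$ is uniform and redrawn at each step. Failure states reveal only their level, and wins are padded to level $H-1$. The tag determines the type, so this is a fully observed MDP.

The class contains the uniform policy, encoded by $0$. For each tuple $(b^1,\dots,b^J)$, it also contains the policy that applies the winning rule of $G_{b^i}$ to $v$. Encode the tuple by its letters, padded with zeros, as a point of $\{0,\dots,A\}^k$. Distinct parameters are at distance at least $1$, so $\phi=1$ and $B=A\sqrt k$ are valid.

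The true tuple serves as $\theta^\star$. The unsafe states are exactly those with doomed types, so the windows are inherited.

**Hardness.** Choose the indices and $\psi$ independently and uniformly. Suppose an algorithm solves the family using $n\le JK/\epsilon$ episodes, since otherwise there is nothing to prove. Run its output in one extra episode, conditioned on entering one of the $J$ games. It wins that episode with probability at least $\frac34\cdot\frac12=\frac38$.

At most $M$ numbers $z$ are drawn in total. Drawing them without replacement changes the law by at most $M^2/N=1/8$ in total variation. After this change, each displayed tag is uniform among those not yet displayed, whatever the types and the past. The learner can generate such tags itself. We thus obtain a blind learner that wins the extra episode with probability at least $1/4$.

Let $i$ be the game entered in the extra episode, and let $n_i$ be the number of training episodes that entered it. Then $\mathbb En_i=2\epsilon n/J$. Condition on which game each episode enters, and on all indices other than $b^i$. What remains is a blind learner playing $n_i+1$ episodes of $G_{b^i}$. By $K$-hardness,
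$$\frac14\le\frac3K\Big(\frac{2\epsilon n}J+1\Big),$$
which rearranges to the claim. $\blacksquare$

### B.5 Proof Of Lemma 4

**The Transitions.** Fix a plant $(W,\pi,S^\star)$. On arrival at a word of $W$, and on step $h+1$, safe stays safe and doomed types fail.

To define the other transitions, suppose for now that the initial type has law $(S(\emptyset),\nu(\emptyset))$. We maintain the following invariant for $v\notin W$. After playing $v$, the safe mass is $S^\star(v)$, and the doomed masses form a vector $\nu^\star(v)$ with
$$\nu^\star(v)\le\nu(v),\qquad|\nu^\star(v)|=m(v)-S^\star(v).$$
This holds at the empty word. For $v'=va\notin W$, put
$$\xi=\nu^\star(v)P_{v'},\qquad D=m(v')-S^\star(v').$$
By (2) and (3), $\xi\le\nu(v')$ and $0\le D\le|\nu(v')|$.

- If $D<|\xi|$, move doomed types by $(D/|\xi|)P_{v'}$ and set $\beta=0$.
- Otherwise, move them by $P_{v'}$ and choose a vector $0\le\beta\le\nu(v')-\xi$ with $|\beta|=D-|\xi|$.

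The safe type stays safe with probability $S^\star(v')/S^\star(v)$, becomes doomed type $y$ with probability $\beta(y)/S^\star(v)$, and otherwise fails.

These probabilities are valid provided that $|\beta|\le S^\star(v)-S^\star(v')$. This is clear in the first case. In the second, we use $\nu^\star(v)\le\nu(v)$, the substochasticity of $P_{v'}$, and (2) to get
$$|\nu^\star(v)|-|\xi|\le|\nu(v)|-|\nu(v)P_{v'}|\le m(v)-m(v').$$
Substituting $|\nu^\star(v)|=m(v)-S^\star(v)$ gives $D-|\xi|\le S^\star(v)-S^\star(v')$, as needed. If $S^\star(v)=0$, then $\beta=0$, and we simply let safe stay safe.

The invariant now holds at $v'$. By (3), $\pi$ is a winning rule. Moreover, every word $v\notin W$ is survived with probability exactly $m(v)$.

**Hardness.** The game $G_b$ uses these transitions, but starts in the safe type. By hypothesis 1, replacing this start with the law above changes an $n$-episode interaction by at most $n/K$ in total variation.

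Compare the modified game with a reference environment in which each word $v$ is survived with probability $m(v)$, and step $h+1$ always fails. For a blind learner, the two interactions can be coupled until it plays a word of $W_b$ or survives $h$ steps. It cannot win before one of these events.

The reference interaction is independent of $b$. Applying hypothesis 3 to the word played in each episode bounds the probability of the first event by $n/K$. Within an episode, a blind learner's word can be fixed in advance, so hypothesis 2 bounds the second by $n/K$. The total is $3n/K$. $\blacksquare$

### B.6 Proof Of Lemma 5

The learner types each block $\alpha\in\mathcal A^r$ one letter at a time. Let $\sigma(v,\alpha)$ be the probability that safe stays safe in the block game. For a partial block $w$, let $\sigma(v,w)$ be the maximum over its completions. The winning rule ensures that $\sigma(v,\emptyset)=1$.

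When $a$ follows $w$, the safe type stays safe with probability $\sigma(v,wa)/\sigma(v,w)$, read as $1$ if the denominator vanishes. Otherwise it moves to a new doomed type, *pending*. Doomed types do not change inside a block.

On the last letter of the block, the original doomed types make their block transition. A pending episode, including one that has just become pending, makes the safe type's block transition conditioned on not staying safe. If that event has probability zero, it fails.

The ratios telescope, so at block boundaries this is the original game. No failure occurs inside a block, so a blind learner gains no information and $K$-hardness is preserved. Choosing a letter that preserves $\sigma$ gives a winning rule. Finally, a doomed episode is at most $r-1$ steps from a block boundary, after which its expected lifetime is at most $rC'$. $\blacksquare$
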